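\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SSM}{\mathrm{SSM}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\header}[1]{\medskip\noindent\textbf{#1.}}

\title{Closed-Loop State Spaces Dominate\\ Direct Linear Forecasters in Mean Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can forecast $H$ future values from $\ell$ past ones \emph{directly}, with separate weights for each horizon, or in \emph{closed loop}, by feeding one-step predictions back into a state-space model (SSM). Closed-loop models are much smaller, but direct ones are considered safer when the model is wrong. We show that under squared loss, $H-1$ extra states per channel remove this advantage.
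From the weights of any univariate direct linear forecaster, and without data, we compute a closed-loop companion SSM with $\ell+H-1$ states whose mean squared error, summed over horizons, is exactly $s^2\le1$ times the original on \emph{every} stationary process. We have $s<1$ unless the forecaster was already the rollout of a non-explosive autoregression, and no forecaster achieves a smaller uniform factor. With $m$ channels, $m(\ell+H-1)$ states achieve the best uniform factor.
If the SSM may depend on the process, the same state size matches the direct forecaster at all $H$ horizons at once, up to an arbitrarily small error. In both results the state size is optimal in the worst case.
Finally, every continuous nonlinear direct forecaster on a compact set of values is matched on every sequence, up to an additive constant in cumulative squared error, by the mean rollout of a sampling model with the same state dimension.
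\end{abstract}

\section{Introduction}

Forecasting many steps ahead requires a choice. A \emph{direct} forecaster learns one map from a window of $\ell$ past values to $H$ future values. A \emph{closed-loop} forecaster learns to predict one step and then consumes its own predictions. Three considerations bear on the choice:
\begin{itemize}[leftmargin=*]
\item A forecaster should be \textbf{accurate under misspecification}, since real series do not follow the fitted model.
\item It should be \textbf{compact}. A direct linear map such as NLinear~\cite{zeng} has $\ell H$ weights per channel and is tied to one horizon. A closed-loop model can be run to any horizon.
\item It should be \textbf{easy to fit}. Direct linear forecasting is least squares, while the error of a rollout is nonconvex in the weights.
\end{itemize}

Existing theory presents these as a trade-off. Iterating a one-step model is statistically more efficient when the model is right, and direct forecasting can be much better when it is wrong~\cite{chevillon,ing,somalwar25,somalwar26}. Zhang et al.~\cite{zhang} nevertheless found that \textsc{SpaceTime}, whose decoder is a closed-loop SSM with a companion state matrix, often beats NLinear on long horizons. Their expressivity results concern series generated by a model in the class. They leave open whether closing the loop costs accuracy on other series, and how many states are needed to avoid that cost.

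We answer both questions for squared loss. For a series with $m$ channels, our contributions are:
\begin{enumerate}[leftmargin=*]
\item \textbf{A conversion that needs no data.} Every direct linear forecaster can be converted into a closed-loop SSM with at most $m(\ell+H-1)$ states whose total error is at most $s^2\le 1$ times the original on every stationary process (Theorem~\ref{thm:main}). The number $s$ is an explicit singular value, and no forecaster has a better uniform factor. For $m=1$ the ratio is exactly $s^2$, the SSM has $\ell+2H-2$ parameters, and $s<1$ outside an $\ell$-dimensional family of weight matrices.

\item \textbf{Every horizon, with the optimal number of states.} On any given stationary process, the same state size matches the whole error covariance of the direct forecaster to any tolerance (Theorem~\ref{thm:all}). One state fewer does not suffice for either theorem (Proposition~\ref{prop:size}). No fixed number of states suffices for Theorem~\ref{thm:main} if the companion matrix is replaced by a shift (Proposition~\ref{prop:shift}).

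\item \textbf{Nonlinear forecasters.} Any continuous direct forecaster on a compact set of values, such as a finite alphabet, is matched by the mean rollout of a next-step sampling model with state dimension $m(\ell+H-1)$. This holds on every sequence, up to an additive constant in cumulative loss (Theorem~\ref{thm:nonlinear}).
\end{enumerate}

For example, take the rule that predicts the current value for the next step and zero for the step after. A fixed two-state closed-loop SSM has $13.6\%$ less mean squared error than this rule on every stationary process (Sec.~\ref{sec:examples}).

The linear results rest on the classical interpolation theory of Carath\'eodory and Fej\'er~\cite{cf} and its maximum entropy version~\cite{dg}. Our main observation is that, for the interpolation problem posed by a direct forecaster, the distinguished solutions of that theory are rollouts of a single one-step predictor. Related work is in App.~\ref{app:related}, and all proofs are in App.~\ref{app:proofs}.

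\section{Preliminaries}

\header{Problem setting}
Fix a lag $\ell\ge1$ and a horizon $H\ge2$, and put
\[
n=\ell+H-1 .
\]
After seeing $u_t\in\R^m$, a forecaster outputs estimates $\hat u_{t,h}$ of $u_{t+h}$ for $h=1,\dots,H$. We stack the errors $u_{t+h}-\hat u_{t,h}$ into $\varepsilon_t\in\R^{mH}$. The loss is $L_t=\varepsilon_t^\top Q\varepsilon_t$ for a positive definite $Q$, and $Q=I$ gives the usual benchmark metric. A process is \emph{stationary} if $\Ex\,u_tu_{t-k}^\top$ is finite and independent of $t$. We then write $\Sigma=\Ex\,\varepsilon_t\varepsilon_t^\top$ for the error covariance and $R=\tr Q\Sigma$ for the risk.

A \emph{direct linear forecaster} $W$ has weights $W_{h,j}\in\R^{m\times m}$ and no bias term:
\[
\hat u_{t,h}=\sum_{j=0}^{\ell-1}W_{h,j}u_{t-j}.
\]

\header{Closed-loop state-space models}
A \emph{closed-loop SSM} with $d$ states consists of real matrices $A,B,K$, with $A\in\R^{d\times d}$ of spectral radius less than one. It forecasts by
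\begin{equation}\label{eq:ssm}
x_{t+1}=Ax_t+Bu_t,\qquad \hat u_{t,h}=K(A+BK)^{h-1}x_{t+1}.
\end{equation}
Thus $Kx_t$ predicts $u_t$, and this prediction replaces the input once the data end. This is the decoder of~\cite{zhang} applied to the series itself, with the output matrix tied to $K$. We call it a \emph{companion SSM} if $A$ has $m\times m$ identity blocks on the subdiagonal, an arbitrary last block column, and zeros elsewhere.

\header{Error filters}
Let $z$ act as the lag operator, and let $[\,\cdot\,]_h$ keep the terms of degree less than $h$ in a power series. The error of a linear forecaster is $\varepsilon_t=(Eu)_{t+H}$ for an $mH\times m$ power series $E$. Causality says that
\begin{equation}\label{eq:causal}
[E]_H=J,\qquad J(z)=\begin{bmatrix}z^{H-1}I& \cdots& zI& I\end{bmatrix}^\top .
\end{equation}
For a direct forecaster, $E=E_W$ is a polynomial of degree at most $n$.

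For a closed-loop SSM, the one-step residual $e_t=u_t-Kx_t$ equals $(Fu)_t$, where
\[
F(z)=I-zK(I-zA)^{-1}B .
\]
Since $x_{t+1}=(A+BK)x_t+Be_t$ and $F^{-1}=I+zK(I-z(A+BK))^{-1}B$, the $h$-step error is $([F^{-1}]_he)_{t+h}$. So the error filter is
\begin{equation}\label{eq:closed}
E_F=[JF^{-1}]_H\,F .
\end{equation}
This expression is unchanged when $F$ is multiplied on the left by a constant invertible matrix.

On a stationary process with matrix spectral measure $\mu$, the risk is $\int\tr(E^*QE\,d\mu)$. We call the function $E^*QE$ on the unit circle the \emph{error spectrum}.

\section{Method: Closing the Loop}

Sec.~\ref{sec:convert} gives the conversion, and Sec.~\ref{sec:all} treats individual horizons. Sec.~\ref{sec:size} gives the lower bounds, and Sec.~\ref{sec:nonlinear} treats nonlinear forecasters.

\subsection{Converting a Direct Forecaster without Data}\label{sec:convert}

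We look for a closed-loop SSM whose error spectrum lies below that of $W$ at every frequency. By the Fej\'er--Riesz theorem,
\begin{equation}\label{eq:factor}
E_W^*QE_W=G^*G
\end{equation}
for an $m\times m$ polynomial $G$ of degree at most $n$ that is invertible in the open unit disc. On vector polynomials $x$ of degree less than $H$, with the Euclidean norm on coefficients, define
\begin{equation}\label{eq:N}
Nx=[Q^{1/2}JG^{-1}x]_H,\qquad s=\|N\| .
\end{equation}

\begin{theorem}\label{thm:main}
Let $W$ be a direct linear forecaster and $Q\succ0$. Then $s\le1$. There is a closed-loop SSM, depending only on $W$ and $Q$, with at most $mn$ states and with all eigenvalues of $A+BK$ in the closed unit disc, such that the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $R(\SSM)\le s^2R(W)$ on every stationary process. Also, there is a constant $C=C(W,Q)$ such that for every sequence with $\sup_t\|u_t\|\le1$ and every $T$,
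\[
\sum_{t=1}^TL_t(\SSM)\le s^2\sum_{t=1}^TL_t(W)+C .
\]
\item No forecaster, even a nonlinear function of the infinite past, achieves a uniform factor smaller than $s^2$ over all stationary processes.
\item If $m=1$, we can take the companion SSM of Algorithm~\ref{alg}, and $R(\SSM)=s^2R(W)$ on every stationary process. Moreover, $s=1$ if and only if $W$ is the rollout of an autoregression $1-\phi_1z-\dots-\phi_\ell z^\ell$ with no zeros in the open unit disc.
\end{enumerate}
\end{theorem}

\begin{algorithm}[t]
\caption{Direct-to-Companion Conversion ($m=1$)}\label{alg}
\begin{algorithmic}[1]
\Require Weights $W\in\R^{H\times\ell}$ and a loss matrix $Q\succ0$.
\State Compute the spectral factor $G$ in \eqref{eq:factor}.
\State Compute the top right singular vector $D$ of $N$ in \eqref{eq:N}, a polynomial of degree less than $H$.
\State Rescale so that $G(0)=D(0)=1$, and set $D_k=0$ for $k\ge H$.
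\State Return the $n\times n$ companion matrix $A$ with last column $-(D_n,\dots,D_1)^\top$, together with $B=(D_n-G_n,\dots,D_1-G_1)^\top$ and $K=(0,\dots,0,1)$.
\end{algorithmic}
\end{algorithm}

\header{Why the result is a rollout}
Take $m=1$. The ratio between the error spectra of another linear forecaster and of $W$ is $\|Q^{1/2}E/G\|^2$. By \eqref{eq:causal}, the first $H$ Taylor coefficients of $Q^{1/2}E/G$ are prescribed. Minimizing the largest ratio is therefore a Carath\'eodory--Fej\'er problem. Its solution is $(ND)/D$, which has constant norm $s$ on the circle. Multiplying back by $G$ gives $E=[JD/G]_H\,G/D$. This is exactly \eqref{eq:closed} with $F=G/D$. For $m>1$, a linear solve replaces the singular vector (Lemma~\ref{lem:central}).

\header{Consequences for training}
Any method for fitting $W$ can be followed by the conversion. For every training set, the resulting SSM has no larger risk on any stationary test process, whether or not it resembles the training data. In particular, least squares followed by Algorithm~\ref{alg} fits a closed-loop SSM without differentiating through a rollout. This does not contradict the optimality of least squares among linear maps of the window, because the SSM also carries information from before the window.

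\subsection{Matching Every Horizon at Once}\label{sec:all}

Theorem~\ref{thm:main} controls one weighted sum of errors, so it may trade one horizon against another. If the SSM can depend on the process, we can avoid this at no cost in states.

\begin{theorem}\label{thm:all}
For every stationary process, direct linear forecaster $W$ and $\epsilon>0$, there is a closed-loop companion SSM with $mn$ states such that $A+BK$ has spectral radius less than one and
\[
\Sigma(\SSM)\preceq\Sigma(W)+\epsilon I .
\]
\end{theorem}

The state size does not depend on $\epsilon$. The inequality covers each horizon and channel, and any linear combination of them. In the proof we treat $Q$ as a system of prices. At any prices, the conversion has almost no excess cost. A fixed point argument, as in the existence proof for market equilibria~\cite{gale}, then finds prices at which there is almost no excess in any direction.

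\subsection{How Many States Are Needed}\label{sec:size}

\begin{prop}\label{prop:size}
Let $Q=I$. For all $m,\ell\ge1$ and $H\ge2$, there are a direct linear forecaster $W$, a stationary process $u$ and $\epsilon>0$ such that a closed-loop SSM \eqref{eq:ssm} has at least $mn$ states whenever either
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $R(\SSM)\le R(W)$ on every stationary process, or
\item $\Sigma(\SSM)\preceq\Sigma(W)+\epsilon I$ on $u$.
\end{enumerate}
\end{prop}

Setting the last column of the companion matrix to zero gives the shift SSM of~\cite{zhang}, which is an ordinary iterated autoregression. That column is needed for Theorem~\ref{thm:main}.

\begin{prop}\label{prop:shift}
Let $m=1$ and $Q=I$. For all $\ell,d\ge1$ and $H\ge2$, there is a direct linear forecaster $W$ such that every closed-loop SSM with $d$ states and nilpotent $A$ has larger risk than $W$ on some stationary process.
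\end{prop}

\subsection{Nonlinear Forecasters}\label{sec:nonlinear}

Nonlinear autoregressive models, such as DeepAR~\cite{deepar}, close the loop by sampling. A \emph{sampling model} on a set $X$ has a state, a deterministic rule that updates the state on each new value, and a distribution on $X$ attached to each state. Its forecast $\hat u_{t,h}$ is the mean of the $h$-th value obtained by repeatedly sampling and feeding the sample back.

\begin{theorem}\label{thm:nonlinear}
Let $Q=I$, and let $X$ be a nonempty compact subset of the unit ball of $\R^m$. Let $g=(g_1,\dots,g_H)$ be a direct forecaster, where each $g_h$ maps $X^\ell$ continuously into the unit ball. There are a sampling model with state space $X^\ell\times\R^{m(H-1)}$ and a number $\kappa\ge0$ such that, for every sequence in $X$ and every $T$,
\begin{equation}\label{eq:nonlinear}
\sum_{t=0}^{T-1}L_t(\mathrm{model})\le\sum_{t=0}^{T-1}L_t(g)-\kappa T+8\ell H+4H^2 .
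\end{equation}
No forecaster satisfies such a bound with a larger $\kappa$, whatever the additive constant. We have $\kappa=0$ if and only if $g$ is the conditional mean, given the entire past, for some strictly stationary process with values in $X$.
\end{theorem}

For one-hot tokens, the forecasts are the marginal distributions of the next $H$ tokens and the loss is the Brier score. The construction gives the extra $H-1$ blocks of state a concrete meaning. Each one records the sum of the corrections to $g$ already issued for one future time.

\section{Worked Examples}\label{sec:examples}

We take $m=1$ and $Q=I$. Let $\beta=(3-\sqrt5)/2$, so that $1+|1-z|^2=\beta^{-1}|1-\beta z|^2$ on the circle.

\header{Seasonal copying}
Let $H$ be even, $\ell\ge H/2$ and $p=\ell+H/2$. Let $W$ copy $u_{t+h-p}$ when this value is in the window, and predict zero otherwise. Its error spectrum is $\frac H2(1+|1-z^p|^2)$. Algorithm~\ref{alg} returns $F=1-\beta z^p$, whose error spectrum is $H|1-\beta z^p|^2$. The ratio is $s^2=2\beta\approx0.764$ at every frequency.

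\header{Persistence, then zero}
Let $\ell=1$ and $H=2$, with $\hat u_{t,1}=u_t$ and $\hat u_{t,2}=0$. The error spectrum is $1+|1-z|^2$. For $D=1+\delta z$,
\[
\frac{\|ND\|^2}{\|D\|^2}=\beta\,\frac{2+(\delta+\beta)^2}{1+\delta^2}.
\]
The maximum is $s^2\approx0.864$, attained at $\delta=(\sqrt{13}-3)/2$. So $F=(1-\beta z)/(1+\delta z)$. The table gives the risks on three series with unit power.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Constant & White noise & Alternating signs\\
\midrule
Direct & $1$ & $3$ & $5$\\
Closed-loop & $0.864$ & $2.592$ & $4.319$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Under squared loss, a closed-loop SSM with $m(\ell+H-1)$ states gives up no accuracy to a direct linear forecaster on stationary data, and this size is optimal in the worst case. For one channel, almost every direct linear forecaster can be strictly improved from its weights alone.

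Our guarantees cover the first $H$ horizons and assume exact arithmetic. Theorems~\ref{thm:all} and~\ref{thm:nonlinear} are existence results, and the latter does not reduce the number of parameters. Whether gradient descent on the rollout loss finds equally good models remains open.

\appendix

\section{Related Work}\label{app:related}

\subsection{Classical Approaches}

\header{Direct and iterated forecasts}
The comparison has a long history in statistics and econometrics~\cite{chevillon,ing,msw}. Much of it concerns autoregressions, which are the shift SSMs of Proposition~\ref{prop:shift}. Shook et al.~\cite{shook} observed that the summed multi-step error of an iterated model is its one-step error passed through a spectral factor. We start instead from the error spectrum of an arbitrary direct forecaster and construct the iterated model.

\header{Analytic interpolation}
The singular vector in Algorithm~\ref{alg} is the classical device for solving the Carath\'eodory--Fej\'er problem~\cite{cf}. The formula in Lemma~\ref{lem:central} is the maximum entropy interpolant~\cite{dg}; we prove the properties that we need. Regret-optimal filtering and competitive control~\cite{sabag,goel} also combine spectral factorization with $H^\infty$ methods, there to compete with a noncausal benchmark.

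\header{Dominance}
Wald's complete class theorem~\cite{wald} suggests that an undominated forecaster should be optimal for some process. Related improvements hold for incoherent probabilities, by de Finetti's theorem and its extensions~\cite{predd}, for hierarchical forecasts~\cite{recon}, and for uncalibrated forecasts~\cite{fh}. The consistency we impose is across forecast origins. To our knowledge, dominance by a finite-dimensional closed loop, its optimal factor and its optimal state size are new. The proof of Theorem~\ref{thm:nonlinear} uses the familiar idea that a minimax forecaster responds optimally to the adversary's mixed strategy~\cite{abernethy}.

\subsection{Machine Learning Approaches}

Zeng et al.~\cite{zeng} showed that direct linear maps are strong long-horizon baselines. The closed-loop companion layer is due to Zhang et al.~\cite{zhang}. Somalwar et al.~\cite{somalwar25,somalwar26} compare single-step and multi-step predictors on linear systems. They find that rollouts have lower asymptotic error in well-specified classes, and that multi-step predictors can be much better under an incorrect Markov assumption. Our results show that the second effect disappears when the one-step model is given $m(H-1)$ more states and suitable weights.

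\section{Proofs and Theoretical Discussion}\label{app:proofs}

Integrals without a measure are over the unit circle with normalized arc length. For matrix power series with real coefficients, write $\langle X,Y\rangle=\int X^*Y=\sum_kX_k^\top Y_k$ and $\|X\|_2^2=\tr\langle X,X\rangle$. Operators on vector polynomials act on matrix polynomials column by column.

We use the matrix Fej\'er--Riesz theorem~\cite{dr} in the following form. Let $P$ be an $m\times m$ trigonometric polynomial of degree at most $n$, positive semidefinite on the circle, with $\det P\not\equiv0$. Then $P=G^*G$ for a unique polynomial $G$ of degree at most $n$ that is invertible in the open disc and has $G(0)\succ0$. We call $G$ the \emph{spectral factor}. By uniqueness, it has real coefficients when $P$ does.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:realize}
Let $D,G$ be real $m\times m$ polynomials of degree at most $n$. Suppose that $G(0)$ is invertible and that $D$ is invertible on the closed disc. Then $E_{D^{-1}G}$ is the error filter of a closed-loop companion SSM with $mn$ states. The nonzero eigenvalues of $A+BK$ are the reciprocals of the zeros of $\det G$.
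\end{lemma}

\begin{proof}
Replace $G$ by $G(0)^{-1}G$ and $D$ by $G(0)^{-1}DD(0)^{-1}G(0)$. This multiplies $D^{-1}G$ on the left by a constant, so we may assume $D(0)=G(0)=I$. Define $A,B,K$ as in the last line of Algorithm~\ref{alg}, with blocks in place of scalars. Then $y_t=Kx_t$ satisfies
\[
y_t=\sum_{k=1}^n\big(-D_ky_{t-k}+(D_k-G_k)u_{t-k}\big).
\]
That is, $D(u-y)=Gu$, so the residual filter is $D^{-1}G$. Both $A$ and $A+BK$ are block companion matrices, with $\det(I-zA)=\det D(z)$ and $\det(I-z(A+BK))=\det G(z)$.
\end{proof}

\begin{lemma}\label{lem:central}
Let $Q\succeq0$, let $G$ be a real $m\times m$ polynomial with $G(0)$ invertible, and define $N$ by \eqref{eq:N}. For $\gamma>\|N\|$, let $D$ be the $m\times m$ polynomial of degree less than $H$ that solves
\[
(\gamma^2-N^\top N)D=I,
\]
where the right side is the constant polynomial. Then $D(0)\succ0$, $D$ is invertible on the closed disc, and on the circle
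\begin{equation}\label{eq:identity}
\gamma^2D^*D-(ND)^*(ND)=D(0).
\end{equation}
The filter $F=D^{-1}G$ satisfies $E_F^*QE_F\preceq\gamma^2G^*G$ on the circle.
\end{lemma}

\begin{proof}
The matrix $D(0)$ is the leading block of $(\gamma^2-N^\top N)^{-1}$, so it is positive definite. Let $Zx=[zx]_H$. Since $N$ is a truncated multiplication operator, $NZ=ZN$. Both $D$ and $ND$ have degree less than $H$. So for $k\ge0$,
\[
\int z^k\big(\gamma^2D^*D-(ND)^*(ND)\big)
=\gamma^2\langle D,Z^kD\rangle-\langle ND,NZ^kD\rangle
=\langle I,Z^kD\rangle .
\]
This is $D(0)$ for $k=0$ and zero for $k>0$. The left side of \eqref{eq:identity} is Hermitian, so its other Fourier coefficients vanish too. This proves \eqref{eq:identity}.

By \eqref{eq:identity}, $\det D$ has no zero on the circle for any $\gamma>\|N\|$. By the argument principle, its number of zeros in the disc does not depend on $\gamma$. That number is zero, because $\gamma^2D\to I$ as $\gamma\to\infty$.

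Finally, $ND=Q^{1/2}[JG^{-1}D]_H=Q^{1/2}[JF^{-1}]_H$. By \eqref{eq:closed},
\begin{equation}\label{eq:key}
Q^{1/2}E_F=(ND)\,F .
\end{equation}
Multiplying \eqref{eq:identity} by $F^*$ on the left and $F$ on the right gives $E_F^*QE_F=\gamma^2G^*G-F^*D(0)F$.
\end{proof}

\subsection{Conversion Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P=E_W^*QE_W$. The first block of $E_W$ is $z^{H-1}(I+O(z))$, so $\det P\not\equiv0$ and the spectral factor $G$ exists. The rational function $\Theta=Q^{1/2}E_WG^{-1}$ has no poles in the open disc. It satisfies $\Theta^*\Theta=I$ at all but finitely many points of the circle, so it has no poles there either. By \eqref{eq:causal}, $Nx=[\Theta x]_H$. Since $\|\Theta x\|_2=\|x\|_2$, we get $s\le1$.

\header{Part (a)}
For $\gamma>s$, let $F_\gamma$ be the filter from Lemma~\ref{lem:central}, multiplied on the left by a constant so that $F_\gamma(0)=I$. By Lemma~\ref{lem:realize}, it comes from an SSM with $mn$ states. Its error spectrum is at most $\gamma^2P$.

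Now let $\gamma\downarrow s$. The first block of $E_{F_\gamma}$ is $z^{H-1}F_\gamma$ and $Q\succ0$, so the $F_\gamma$ are uniformly bounded on the closed disc. Along a subsequence they converge locally uniformly in the open disc to a bounded $F=I-\sum_{k\ge1}\phi_kz^k$. Every finite block Hankel matrix $(\phi_{i+j-1})$ has rank at most $mn$, because this holds for each $F_\gamma$.

By the realization theorem~\cite{hk}, such a sequence has a minimal real realization $\phi_k=KA^{k-1}B$ with at most $mn$ states, and the nonzero eigenvalues of $A$ are the reciprocals of the poles of $F$. Since $F$ is bounded in the disc, $A$ has spectral radius less than one. By Hurwitz's theorem,
\[
\det F(z)=\frac{\det(I-z(A+BK))}{\det(I-zA)}
\]
has no zeros in the open disc. So the eigenvalues of $A+BK$ lie in the closed disc.

The filters $E_{F_\gamma}$ are uniformly bounded and converge to $E_F$ coefficientwise, hence weakly in $L^2$. For every arc $S$ and $v\in\mathbb C^m$, lower semicontinuity of the norm gives $\int_S\|Q^{1/2}E_Fv\|^2\le s^2\int_Sv^*Pv$. Both integrands are continuous, so
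\begin{equation}\label{eq:dom}
E_F^*QE_F\preceq s^2P\quad\text{everywhere on the circle.}
\end{equation}
Integrating against the spectral measure gives $R(\SSM)\le s^2R(W)$.

For a bounded sequence $u$, let $\tilde u$ agree with $u$ on $[H+1,H+T]$ and vanish elsewhere. Let $E$ be $E_F$ or $E_W$. Its coefficients are $O(\theta^k)$ for some $\theta\in(0,1)$. Hence $(Eu)_{t+H}-(E\tilde u)_{t+H}=O(\theta^t)$ for $1\le t\le T$. Also $(E\tilde u)_{t+H}$ is zero for $t\le0$ and $O(\theta^{t-T})$ for $t>T$. Therefore $\sum_{t=1}^TL_t$ differs from $\sum_{t\in\mathbb Z}\|Q^{1/2}(E\tilde u)_t\|^2$ by at most a constant. Parseval's identity and \eqref{eq:dom} give the second claim.

\header{Part (b)}
Let $x$ be a real vector polynomial with $\|x\|_2=1$ and $\|Nx\|_2=s$. For $0<r<1$, put
\[
\alpha_r(z)=\frac{\det G(z)}{\det G(rz)},\qquad \Psi=\alpha_rG^{-1}x .
\]
Then $\Psi$ is analytic on the closed disc. Let $u=\Psi\xi$, where the $\xi_t$ are independent standard scalar Gaussians. The error of any forecaster is $([J\Psi]_H\xi)_{t+H}$ plus a function of $(\xi_j)_{j\le t}$. The first term is centered and independent of the second. So the risk is at least
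\[
\|Q^{1/2}[J\Psi]_H\|_2^2=\|N[\alpha_rx]_H\|_2^2,
\]
which tends to $s^2$ as $r\to1$. On the other hand, $R(W)=\|G\Psi\|_2^2=\|\alpha_rx\|_2^2\to1$ by dominated convergence. Here we use that $\alpha_r$ is a product of a fixed number of factors $(1-\lambda z)/(1-r\lambda z)$ with $|\lambda|\le1$, each bounded by $2$.

\header{Part (c)}
Let $m=1$. For any $x$, the first entry of $Q^{-1/2}Nx$ is
\begin{equation}\label{eq:first}
z^{H-1}x(0)/G(0).
\end{equation}
Suppose $x=z^ky$ with $k\ge1$ and $y(0)\ne0$. By \eqref{eq:first}, $Ny$ has a nonzero coefficient in degree $H-1$, which $Z^k$ removes. So $\|Nx\|_2=\|Z^kNy\|_2<s\|x\|_2$. Thus no top singular vector vanishes at zero, and the top singular value is simple. Let $D$ be its unit singular vector with $D(0)>0$.

Let $D_\gamma$ be the polynomial of Lemma~\ref{lem:central}. By the spectral theorem, $(\gamma^2-s^2)D_\gamma\to D(0)D$ as $\gamma\downarrow s$. Multiply \eqref{eq:identity} by $(\gamma^2-s^2)^2$ and take the limit. This gives
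\[
s^2|D(z)|^2=\|(ND)(z)\|^2\quad\text{on the circle.}
\]
The right side is positive by \eqref{eq:first}, so $D$ has no zeros on the circle. It has none in the open disc by Hurwitz's theorem. By Lemma~\ref{lem:realize}, Algorithm~\ref{alg} returns a closed-loop SSM with error filter $E_F$, where $F=G/D$, and $A+BK$ has its eigenvalues in the closed disc. Identity \eqref{eq:key} holds for this $F$ by the same computation. So the error spectrum is $s^2|D|^2|G/D|^2=s^2P$, and \eqref{eq:dom} holds with equality.

If $s=1$, then $\|[\Theta D]_H\|_2=\|\Theta D\|_2$, so $\Theta D=ND$. Multiplying by $G/D$ gives $E_W=E_F$. Comparing first entries shows that $F/F(0)$ is a polynomial of degree at most $\ell$. Like $G$, it has no zeros in the open disc.

Conversely, let $E_W=E_\phi$ for such a polynomial $\phi$, and put $M=[J/\phi]_H$. Let $x$ be the spectral factor of $M^*QM$, which has degree less than $H$. Then $G=x\phi$ by uniqueness. So $Nx=Q^{1/2}M$ has the same norm as $x$, and $s=1$.
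\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Choose $\eta>0$ with $\eta\,\Ex\|u_0\|^2\le\epsilon$. Let $\mathcal Q$ be the compact convex set of real positive semidefinite $mH\times mH$ matrices with trace one. For $Q\in\mathcal Q$, let $G_Q$ be the spectral factor of $E_W^*QE_W+\eta I$. It is invertible on the closed disc, where $\|G_Q^{-1}\|\le\eta^{-1/2}$ by the maximum principle.

The function $Q^{1/2}E_WG_Q^{-1}$ has norm less than one at every point of the circle. So the operator $N$ built from $Q$ and $G_Q$ has $\|N\|<1$. Apply Lemma~\ref{lem:central} with $\gamma=1$, and then Lemma~\ref{lem:realize}. We get a companion SSM with $mn$ states, for which $A+BK$ has spectral radius less than one and $E_F^*QE_F\preceq E_W^*QE_W+\eta I$. Let $\Delta(Q)$ be its error covariance minus $\Sigma(W)$. Integration gives
\begin{equation}\label{eq:walras}
\tr Q\Delta(Q)\le\epsilon\qquad\text{for all }Q\in\mathcal Q .
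\end{equation}

We check that $\Delta$ is continuous. If $Q_j\to Q$, the polynomials $G_{Q_j}$ have bounded coefficients. Any limit point inherits the bound on the inverse, so it is the spectral factor $G_Q$. Hence $G_Q$, $N$ and $D$ depend continuously on $Q$. Since $D$ is invertible on the circle, $E_F$ is continuous in the uniform norm, and so $\Delta$ is continuous.

Let $\Pi$ be the Euclidean projection onto $\mathcal Q$. By Brouwer's theorem, some $Q$ satisfies $Q=\Pi(Q+\Delta(Q))$. This means that $\tr Q'\Delta(Q)\le\tr Q\Delta(Q)$ for all $Q'\in\mathcal Q$. The maximum of the left side is the largest eigenvalue of $\Delta(Q)$. By \eqref{eq:walras}, it is at most $\epsilon$.
\end{proof}

\subsection{Lower Bounds}

If one linear forecaster has no larger risk than another on every stationary process, then their error spectra are ordered at every point $z_0$ of the circle. To see this, take $u_t=\mathrm{Re}(\zeta z_0^{-t}v)$, with $v\in\mathbb C^m$ and $\zeta$ uniform on the circle. The risk is then $\frac12\|Q^{1/2}E(z_0)v\|^2$.

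\begin{proof}[Proof of Proposition~\ref{prop:size}]
For small $\tau>0$, let $W$ predict $\tau u_{t+H-n}$ at horizon $H$ and zero at all other horizons. Let $u_t=\tau u_{t-n}+\xi_t$, with independent standard Gaussian vectors $\xi_t$, and let $\epsilon=\tau^4$. Implied constants depend only on $m,\ell,H$.

Consider a closed-loop SSM with $F=I-\sum_{k\ge1}\phi_kz^k$. Write its $h$-step error filter as $[F^{-1}]_hF=I-\pi_h$. If $\|\pi_1\|_2=O(\tau)$, then $[F^{-1}]_h=I+\sum_{k<h}\phi_kz^k+O(\tau^2)$, and therefore
\begin{equation}\label{eq:tail}
\pi_h=\sum_{k\ge h}\phi_kz^k+O(\tau^2)\quad\text{in }L^2 .
\end{equation}

In case (i), the difference of the error spectra,
\[
\big(H+\tau^2-\tau z^n-\tau z^{-n}\big)I-\sum_{h=1}^H(I-\pi_h)^*(I-\pi_h),
\]
is positive semidefinite. The integral of its trace is $m\tau^2-\sum_h\|\pi_h\|_2^2$. So each $\|\pi_h\|_2$ is $O(\tau)$, and every Fourier coefficient of the difference is $O(\tau^2)$. By \eqref{eq:tail}, the coefficient of $z^k$ gives $\min(k,H)\,\phi_k=\tau\mathbf 1_{k=n}I+O(\tau^2)$ for $k\ge1$.

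In case (ii), the mean squared error of the SSM at horizon $h$ is
\[
m+\big\|(\pi_h-\tau z^nI)/(1-\tau z^n)\big\|_2^2 .
\]
That of $W$ is $m/(1-\tau^2)$ for $h=1$ and $m$ for $h=H$. Hence $\|\pi_1\|_2=O(\tau)$ and $\|\pi_H-\tau z^nI\|_2=O(\tau^2)$. By \eqref{eq:tail}, $\phi_k=\tau\mathbf 1_{k=n}I+O(\tau^2)$ for $k\ge H$.

In both cases $\phi_k=O(\tau)$ for $k<n$, $\phi_k=O(\tau^2)$ for $k>n$, and $\phi_n=c\tau I+O(\tau^2)$ with $c\in\{1/H,1\}$. So $\tau^{-1}(\phi_{i+j-1})_{i,j=1}^n$ is within $O(\tau)$ of a bounded block anti-triangular matrix with $cI$ on the antidiagonal. Its determinant is $\pm c^{mn}+O(\tau)$, which is nonzero for small $\tau$. Since $\phi_k=KA^{k-1}B$, its rank $mn$ is at most the number of states.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Let $F_0=1-z/2$, and let $W_0$ be its rollout $\hat u_{t,h}=2^{-h}u_t$. Write $P_W$ and $P_F$ for the error spectra of direct and closed-loop forecasters. We compare their derivatives at this common point.

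The derivative of $P_W$ in the weight $W_{h,j}$ is $-2\,\mathrm{Re}(z^{h+j}-2^{-h}z^j)$. Its degree $h+j$ takes every value from $1$ to $n$. So the derivative has a range of dimension at least $n$, consisting of trigonometric polynomials of degree at most $n$.

Next, $P_F=w_F|F|^2$, where $w_F=\sum_{h=1}^H|[1/F]_h|^2$. Its derivative in the direction of a real polynomial $p$ with $p(0)=0$ is
\[
\Lambda(p)=\dot w\,|F_0|^2+2w_{F_0}\,\mathrm{Re}(p\overline{F_0}),
\]
where $\dot w$ has degree at most $H-1$. The first term has degree at most $H\le n$, and $w_{F_0}$ has degree exactly $H-1$. So if $\deg p>\ell$, then $\Lambda(p)$ has degree $H-1+\deg p>n$. The polynomials $p$ with $\deg p\le\ell$ form a space of dimension $\ell<n$. Hence there is a direction $\dot W$ such that the derivative $\dot P$ of $P_W$ along $\dot W$ is not $\Lambda(p)$ for any polynomial $p$.

Let $W_\tau=W_0+\tau\dot W$. Suppose that for a sequence $\tau\to0$, an SSM with nilpotent $A$ and $d$ states has no larger risk than $W_\tau$ on any stationary process. Its filter $F_\tau$ is a polynomial of degree at most $d$.

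Consider the process $u=F_0^{-1}\xi$, with $\xi$ standard Gaussian white noise. Here $W_0$ is optimal at each horizon. The excess risk of $W_\tau$ over $W_0$ is $O(\tau^2)$, and that of the SSM is at least $\|(F_\tau-F_0)/F_0\|_2^2$. Thus $F_\tau-F_0=O(\tau)$, and along a subsequence $(F_\tau-F_0)/\tau$ converges to a polynomial $p$.

Also, $P_{W_\tau}-P_{F_\tau}$ is nonnegative, and its integral against $|F_0|^{-2}$ is $O(\tau^2)$. So all its coefficients are $O(\tau^2)$. Dividing by $\tau$ and passing to the limit gives $\dot P=\Lambda(p)$, a contradiction. Hence $W=W_\tau$ works for all small $\tau>0$.
\end{proof}

\subsection{Nonlinear Results}

We use two facts from convex analysis. First, if $\Phi$ is finite and convex, then $y\mapsto\min_r\{\|r-y\|^2+\Phi(r)\}$ is differentiable with gradient $2(y-r^\star)$, where $r^\star$ is the minimizer~\cite{moreau}. Second, let $\varphi(v,r)$ be convex and differentiable in $r$, with $\varphi$ and $\nabla_r\varphi$ continuous and $v$ in a compact set. Then the subdifferential of $\max_v\varphi(v,r)$ is the convex hull of the gradients at the maximizers (Danskin's theorem~\cite{bertsekas}).

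\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
We set up a repeated game, solve it, and use the adversary's strategy as the sampling model. For a block vector, write $|b|_1=\sum_h\|b_h\|$.

\header{The game}
A state is a pair $(c,q)$, where $c\in X^\ell$ is the window and $q=(q_1,\dots,q_{H-1})\in\R^{m(H-1)}$. Put $q_H=0$. The forecaster chooses a correction $b\in\R^{mH}$ and outputs $f=g(c)+b$. When $v\in X$ arrives, the window shifts to a new window $cv$, and $q$ becomes $q'$, where $q'_h=q_{h+1}+b_{h+1}$. The cost of the step is
\[
k(c,q,b,v)=\|g(c)+b\|^2-\|g(c)\|^2-2(q_1+b_1)^\top v .
\]
Start with $q=0$ at time $0$. Then $q_{t,h}$ is the sum of the corrections issued before time $t$ for the target $u_{t+h}$. Expanding the squares gives
\begin{equation}\label{eq:account}
\sum_{t=0}^{T-1}\big(L_t(f)-L_t(g)\big)=\sum_{t=0}^{T-1}k_t-2\sum_{h=1}^{H-1}q_{T,h}^\top u_{T+h}.
\end{equation}

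\header{The value function}
Define $\omega(c,\tilde c)=4\sup\sum_{t\ge0}|g(c_t)-g(\tilde c_t)|_1$, where $c_t$ and $\tilde c_t$ start at $c$ and $\tilde c$ and receive the same inputs. The supremum is over all input sequences. The windows agree for $t\ge\ell$. So $\omega\le8\ell H$, and $\omega(c,\tilde c)\to0$ uniformly as $\|c-\tilde c\|\to0$. Also
\[
4|g(c)-g(\tilde c)|_1+\omega(cv,\tilde cv)\le\omega(c,\tilde c)\qquad\text{for all }v\in X .
\]
Let $\mathcal V$ be the set of functions $V(c,q)$ that are convex in $q$ and satisfy
\begin{equation}\label{eq:lip}
|V(c,q)-V(\tilde c,\tilde q)|\le\omega(c,\tilde c)+2|q-\tilde q|_1 .
\end{equation}
For $V\in\mathcal V$, put
\[
(\mathcal TV)(c,q)=\min_b\max_{v\in X}\big\{k(c,q,b,v)+V(cv,q')\big\}.
\]
As a function of $f=g(c)+b$, the maximum is $\|f\|^2$ plus a convex function that is $2$-Lipschitz in each block. So the minimizer is unique and has $\|f_h\|\le1$. We may therefore restrict to $\|b_h\|\le2$.

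For fixed such $b$ and fixed $v$, the expression in braces satisfies \eqref{eq:lip} as a function of $(c,q)$. It is also jointly convex in $(q,b)$. Hence $\mathcal T$ maps $\mathcal V$ into itself. It is continuous for locally uniform convergence, because $b$ ranges over a compact set.

Fix a window $c^\circ$. The set $\{V\in\mathcal V:V(c^\circ,0)=0\}$ is nonempty and convex, and it is compact by the Arzel\`a--Ascoli theorem. By the Schauder--Tychonoff theorem, the map $V\mapsto\mathcal TV-(\mathcal TV)(c^\circ,0)$ has a fixed point. Thus
\begin{equation}\label{eq:bellman}
\mathcal TV=V-\kappa
\end{equation}
for some $V\in\mathcal V$ and $\kappa\in\R$. Taking $q=0$ and $b=0$ gives $V(c,0)-\kappa\le\max_vV(cv,0)$. At a window that maximizes $V(\cdot,0)$, this shows $\kappa\ge0$.

Let $f(c,q)$ be the minimizing forecast in \eqref{eq:bellman}. It is continuous, since the minimizer is unique and lies in a compact set. It determines $q'$, and hence the state update.

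\header{The forecasts are mean rollouts}
Substitute $r=(q,0)+b$ and define the convex function
\[
\Phi_c(r)=\max_{v\in X}\big\{-2r_1^\top v+V(cv,(r_2,\dots,r_H))\big\}.
\]
Then \eqref{eq:bellman} reads
\[
V(c,q)-\kappa=\min_r\big\{\|g(c)+r-(q,0)\|^2+\Phi_c(r)\big\}-\|g(c)\|^2 .
\]
By the first fact above, $V$ is differentiable in $q$, and $\nabla_{q_h}V=-2f_h$ for $h\le H-1$. At the minimizer, $-2f(c,q)$ is a subgradient of $\Phi_c$. By Danskin's theorem, there is a finitely supported distribution $p(\cdot\mid c,q)$ on the maximizing values $v$ such that
\[
f_1(c,q)=\Ex_{v\sim p}\,v,\qquad f_h(c,q)=\Ex_{v\sim p}\,f_{h-1}(cv,q')\quad(2\le h\le H).
\]
Take $p$ as the sampling distribution. By induction on $h$, $f_h$ is the mean of the $h$-th sampled value.

\header{The bound}
On any sequence, \eqref{eq:bellman} gives
\begin{equation}\label{eq:step}
k_t\le V(c_t,q_t)-V(c_{t+1},q_{t+1})-\kappa .
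\end{equation}
Since $\|q_{t,h}\|\le2(H-h)$, we have $|q_t|_1\le H^2$. Sum \eqref{eq:step} and apply \eqref{eq:account} and \eqref{eq:lip}. This proves \eqref{eq:nonlinear}, with the constant $C=8\ell H+4H^2$.

\header{Optimality}
Now sample the sequence from the model itself. Every sampled value is a maximizer, so \eqref{eq:step} is an equality. Hence $\sum_{t<T}(L_t(f)-L_t(g))\ge-\kappa T-C$. On this process $f$ is the conditional mean, so no forecaster has smaller expected loss. This rules out any larger $\kappa$.

On the same process, $\Ex(L_t(g)-L_t(f))=\Ex\|g(c_t)-f(c_t,q_t)\|^2$. If $\kappa=0$, the sum of these terms over all $t$ is at most $C$. Extend the sequence to the left by a constant, and average its law over the first $T$ shifts. By compactness, a subsequence of these averages converges weakly to a strictly stationary law on $X^{\mathbb Z}$. Let $\chi$ be a continuous function of finitely many past values, and let $\chi_t$ be its value at time $t$. Then
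\[
\frac1T\sum_{t<T}\Ex\big[(u_{t+h}-g_h(c_t))\chi_t\big]
=\frac1T\sum_{t<T}\Ex\big[(f_h(c_t,q_t)-g_h(c_t))\chi_t\big]\longrightarrow0 .
\]
So under the limit law, $g_h$ is the conditional mean of $u_{t+h}$ given the entire past. Conversely, if such a law exists, no forecaster beats $g$ in expectation under it. Then \eqref{eq:nonlinear} gives $\kappa T\le C$ for all $T$, so $\kappa=0$.
\end{proof}

\end{document}
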